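# Hitting Times and Mixing Rounds in Decentralized Quantile Regression for Feature-Distributed Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** The `DSG-cqr` algorithm of Xiao, Liu, Pan and Long fits a smoothed quantile regression whose features are spread over a network of $m$ machines. Existing guarantees for it, and for related schemes, are expressed through the spectral gap. We show that the gap does not determine its speed. With one mixing round, on every lazy network, the worst-case number of iterations per digit of accuracy is of the order of the condition number times the hitting time of the random walk. We also determine on every such network, up to absolute constants, how many mixing rounds are needed to match centralized gradient descent. For quadratic losses the answer is the uniform mixing time. For general smooth strongly convex losses it is a new quantity, which can be larger. On tori of dimension at least three, general losses can be polynomially slower than all quadratics, and we find the exact exponent.

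## 1. Introduction

When the features of the same individuals are held by different machines, no machine can form a residual by itself. Xiao et al. (2025) address this for the quantile regression model

$$y_i=\sum_{j=1}^m x_{ij}^\top\beta_{0,j}+\varepsilon_i,\qquad i=1,\dots,n.$$

They minimize the convolution-smoothed, or `conquer`, loss $\hat Q_{\tau,h}$ of Fernandes et al. (2021) and He et al. (2023). In their algorithm, `DSG-cqr`, each machine tracks the fitted values by an auxiliary vector. An iteration consists of one surrogate gradient step followed by $k$ rounds of averaging with a mixing matrix $W$. (They write $\kappa_0$ for $k$.)

Let $1-\alpha$ be the spectral gap of $W$ and $\chi$ the condition number of the loss. For $k=1$, their Theorem 1 gives at best order $\chi m\alpha/(1-\alpha)$ iterations per digit, and their Theorem 2 selects $k$ by optimizing the same upper bound. The tracking device appeared earlier in the CoLa method of He, Bian and Jaggi (2018), whose bound has the network factor $m/(1-\alpha)^2$, and in Ying, Yuan and Sayed (2019). Chen and Zhang (2026) obtain sharp bit complexities for feature-distributed regression, but with a central server. To our knowledge, no analysis of these tracking schemes has a matching lower bound on a given network.

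There is reason to doubt the spectral description. Xiao et al. observe that `DSG-cqr` is slower on a star than on a line, yet under Metropolis weights the star has the larger gap. We therefore ask: *which property of the network sets the speed of `DSG-cqr`, and how many mixing rounds does it need?*

We make three contributions. First, with one mixing round and lazy weights, the worst-case time constant is of order $\chi t_{\rm hit}$, where $t_{\rm hit}$ is the hitting time of the random walk. A step size that does not depend on the topology attains this order. The network factor improves from $m^3$ to $m^2$ on a line and from $m^2$ to $m\log m$ on a two-dimensional torus.

Second, for every $k$ we give the exact local stability threshold and the slowest local rate within a factor of about two, for each Hessian. We also give a global rate for large step sizes. On $d$-dimensional tori with $d\ge3$, additional mixing speeds up quadratics by $k^{d/2}$ but general losses only by $k^{(d+2)/4}$. Both exponents are exact.

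Third, we characterize the number of mixing rounds beyond which `DSG-cqr` is as fast as centralized gradient descent. We also find the least total communication for stars, lines, circles, expanders and tori.

Hitting times are known to govern methods that pass a single token along a Markov chain (Even, 2023). Vogels, Hendrikx and Jaggi (2022) go beyond the spectral gap for sample-distributed stochastic gradient descent. Failure of a tuning that works on all quadratics is familiar from the heavy-ball method (Lessard, Recht and Packard, 2016). Our proofs use the averaged objective of CoLa, standard Dirichlet form inequalities (Aldous and Fill, 2002), and the interpolation theorem of Taylor, Hendrickx and Glineur (2017). Our lower bounds concern `DSG-cqr`, not all decentralized algorithms.

Section 2 states the results, Section 3 evaluates them on common networks, and Section 4 concludes. Proofs are in the Appendix.

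## 2. Methodology and Main Results

### 2.1 Notations and Preliminary

We write $\|\cdot\|$ for the Euclidean and operator norms, $e_j$ for the standard basis of $\mathbb R^m$, $J=\mathbf 1\mathbf 1^\top/m$, and $B^+$ for the pseudoinverse. The matrix $E_j$ projects $\mathbb R^p$ onto the coordinates of machine $j$. For a $p\times p$ matrix $H$ and an $m\times m$ matrix $B$, put $H\circ B=\sum_{j,l}B_{jl}E_jHE_l$. Throughout, $m\ge2$ and the following condition holds.

**C1)** $W$ is symmetric, doubly stochastic and positive semidefinite, and $\alpha=\|W-J\|<1$.

Semidefiniteness holds for lazy weights, meaning $W_{jj}\ge1/2$ for all $j$. Put $P=W^k$ and define

$$t_{\rm rel}=\frac1{1-\alpha},\qquad t_{\rm hit}(W)=m\max_j[(I-W)^+]_{jj},\qquad t_{\rm unif}=\min\{s\ge1:\ m\max_j(W^s)_{jj}\le\tfrac32\}.$$

The quantity $t_{\rm hit}=t_{\rm hit}(W)$ is the largest expected time for the walk with transition matrix $W$ to reach a given machine from a uniform start (Aldous and Fill, 2002, Chapter 2). The quantity $t_{\rm unif}$ is the uniform mixing time. We also need

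$$Z=m\sum_{s\ge1}(P^s-J),\qquad \zeta_k=\max_jZ_{jj}=t_{\rm hit}(W^k)-(m-1).$$

Let $X=(X_1,\dots,X_m)$ be the design matrix and $\bar K$ the integrated kernel. Started from zero with step size $\eta$, `DSG-cqr` is

$$s_j^{(t)}=\frac1nX_j^\top\Big\{\bar K\Big(\frac{mz_j^{(t)}-y}{h}\Big)-\tau\Big\},\qquad \beta_j^{(t+1)}=\beta_j^{(t)}-\eta s_j^{(t)},\qquad z_j^{(t+1)}=\sum_lP_{jl}\big(z_l^{(t)}-\eta X_ls_l^{(t)}\big).$$

With $F=\hat Q_{\tau,h}$, define vectors in $\mathbb R^p$ by $\theta_j^{(0)}=0$ and

$$\theta_j^{(t+1)}=\sum_lP_{jl}\big\{\theta_l^{(t)}-m\eta E_l\nabla F(\theta_l^{(t)})\big\}.\tag{1}$$

By induction, $mz_j^{(t)}=X\theta_j^{(t)}$ and $\beta^{(t)}=m^{-1}\sum_j\theta_j^{(t)}$. Thus each machine implicitly holds a full parameter vector, updates its own block, and averages. We study (1) for any loss satisfying the next condition. Section 2.5 verifies it for quantile regression.

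**C2)** $F$ is convex, has a minimizer $\hat\beta$ and an $L$-Lipschitz gradient, and satisfies $\|\nabla F(\theta)\|^2\ge2\mu\{F(\theta)-F(\hat\beta)\}$ whenever $F(\theta)\le F(0)$. Here $\chi=L/\mu\ge2$.

Put $\Delta_t=F(\beta^{(t)})-F(\hat\beta)$. When $\Delta_0>0$, define the *time constants*

$$\mathcal T(F,\eta,k)=\sum_{t\ge0}\sqrt{\Delta_t/\Delta_0},\qquad \mathcal T(k)=\inf_{\eta>0}\ \sup_F\ \mathcal T(F,\eta,k).$$

The supremum is over all $\mu$-strongly convex functions with $L$-Lipschitz gradient, with arbitrary block sizes. These satisfy C2). Restricting it to quadratics defines $\mathcal T_{\rm quad}(k)$. A guarantee $\Delta_t\le(1-c)^t\Delta_0$ implies $\mathcal T(F,\eta,k)\le2/c$, so a lower bound on the time constant limits every such guarantee.

### 2.2 One Mixing Round

**Theorem 1.** *(i) Under C2), the step size $\eta=1/(mL)$ gives*

$$\Delta_t\le\Big(1-\frac1{2\chi\,t_{\rm hit}(P^2)}\Big)^t\Delta_0.$$

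*(ii) For every $\eta>0$, some quadratic in the class has*

$$\mathcal T(F,\eta,k)\ge\frac1{\eta\mu}+\frac{\chi\zeta_k}4.$$

*If $\eta L\ge2$, some quadratic in the class has $\mathcal T(F,\eta,k)=\infty$.*

*(iii) With $\omega=\max_jW_{jj}$,*

$$\frac\omega8\,\chi\,t_{\rm hit}\le\mathcal T_{\rm quad}(1)\le\mathcal T(1)\le4\chi\,t_{\rm hit}.$$

For lazy weights, part (iii) determines the time constant within a factor of 64 on every network. Since $t_{\rm hit}\le m\,t_{\rm rel}$, it recovers the spectral bound. Part (i) shows that the step size need not shrink with the spectral gap.

A special case explains the hitting time. If $F$ is quadratic with Hessian $LI$ and $\eta=1/(mL)$, machine $j$ removes all the error in block $j$ of its own vector at each iteration. Hence $\beta_j^{(t)}$ equals $\hat\beta_j$ times the probability that the $P$-walk from a uniform start visits $j$ in steps $1,\dots,t$.

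**Remark 1.** Quadratics occur as `conquer` losses. Take $\tau=1/2$, the uniform kernel on $[-1,1]$, and $y=X\hat\beta$. The loss is quadratic with Hessian $X^\top X/(2nh)$ while all residuals lie in $[-h,h]$. Any bounded run stays in that region once $\hat\beta$ is scaled down.

**Remark 2.** Part (i) does not use semidefiniteness. The first claim of (ii) uses it only through $\operatorname{tr}Z\ge0$, which holds whenever $\operatorname{tr}P\ge1$. Both therefore apply to unmodified Metropolis weights with $k=1$.

### 2.3 Several Mixing Rounds

More mixing permits larger steps. We first describe the behavior near the solution of a given problem.

**Theorem 2.** *(i) Suppose $H=\nabla^2F(\hat\beta)$ exists and is positive definite. The Jacobian of (1) at $\theta_1=\dots=\theta_m=\hat\beta$ has real eigenvalues. They all lie in $(-1,1)$ if and only if*

$$m\eta\,\big\|H\circ\{P(I+P)^{-1}\}\big\|<1.$$

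*The largest eigenvalue $\varrho$ satisfies*

$$T_H\le\frac1{1-\varrho}\le T_H+\frac1{1-\alpha^k}\le2T_H+1,\qquad T_H=\max_{v\ne0}\frac{\|v\|^2/\eta+v^\top(H\circ Z)v}{v^\top Hv}.$$

*(ii) For every $k$, $\ \frac14\chi(1+\zeta_k)\le\mathcal T_{\rm quad}(k)\le4\chi(1+\zeta_k)$.*

Taking $v$ in a single block shows that $T_H\ge\zeta_k$ for every Hessian and step size. So the hitting time limits the local rate on every data set. If $H$ is block diagonal, as in condition BD) of Xiao et al., then $T_H=\max_j\{Z_{jj}+1/(\eta\lambda_{\min}(H_{jj}))\}$.

The next result is global.

**Theorem 3.** *Let $M_k=(t_{\rm hit}\zeta_k/k)^{1/2}$. Under C2), every $\eta\le1/\{L(1+3M_k)\}$ gives $\Delta_t\le(1-\eta\mu/2)^t\Delta_0$. Hence $\mathcal T(k)\le4\chi(1+3M_k)$.*

One always has $\zeta_k\le M_k\le t_{\rm hit}/k$. The geometric mean cannot be replaced by $\zeta_k$, as the following example shows.

**Theorem 4.** *Let $W$ be the lazy simple random walk on the torus $\mathbb Z_N^d$, with $d\ge3$, $N\ge4$ and $m=N^d$. For $1\le k\le N^2$,*

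$$\mathcal T_{\rm quad}(k)\asymp\chi\,m\,k^{-d/2},\qquad \mathcal T(k)\asymp\chi\,m\,k^{-(d+2)/4},$$

*with constants depending only on $d$.*

At $k=N^2$, quadratics are solved at centralized speed, while general losses are slower by a factor of order $m^{1/2-1/d}$. A nonlinear gradient can react separately to each machine's small consensus error, whereas a linear one responds only to the few slow modes.

### 2.4 Choice of the Mixing Rounds

This suggests a stronger notion of mixing. Put $q_0=0$ and $q_j=\sqrt m\,(W^k-J)e_j$. Let

$$\Gamma_k=\max\Big(\sum_{j=1}^mu_j(j)^2\Big)^{1/2},$$

where $u_j(j)$ is the $j$-th coordinate of $u_j$. The maximum is over $u_0=0$ and $u_1,\dots,u_m\in\mathbb R^m$ satisfying $\|u_j-u_l\|\le\|q_j-q_l\|$ for all $0\le j,l\le m$. Define the *Lipschitz mixing time*

$$t_{\rm lip}=\min\{k\ge1:\Gamma_k\le1/2\}.$$

Centralized gradient descent has a time constant of order $\chi$. Let $k^\star$ be the least integer such that $\mathcal T(k)\le8\chi$ for all $k\ge k^\star$. Let $\mathcal C=\min_kk\,\mathcal T(k)$, the least number of communication rounds per digit. Define $k^\star_{\rm quad}$ and $\mathcal C_{\rm quad}$ in the same way from $\mathcal T_{\rm quad}$.

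**Theorem 5.** *The following hold with absolute constants.*

*(i) $k^\star_{\rm quad}\asymp t_{\rm unif}$ and $\mathcal C_{\rm quad}\asymp\chi\,t_{\rm unif}$.*

*(ii) Under C2), $k\ge2t_{\rm lip}$ and $\eta=1/(2L)$ give $\Delta_t\le(1-\frac1{2\chi})^t\Delta_0$. Conversely, for $k\ge t_{\rm unif}$,*

$$\mathcal T(k)\ge\frac\chi{80}\,2^{\,t_{\rm lip}/(2k)}.$$

*Consequently $k^\star\asymp t_{\rm lip}$ and $\min_{k\ge t_{\rm unif}}k\,\mathcal T(k)\asymp\chi\,t_{\rm lip}$.*

*(iii) $t_{\rm unif}/2\le t_{\rm lip}\lesssim t_{\rm rel}\log(e\,t_{\rm hit}/t_{\rm rel})$.*

Part (iii) gives a safe choice of $k$ that can be computed from $W$ alone. Hermon (2019) proved an upper bound of this form for the uniform mixing time. Here it holds for the stronger notion as well.

### 2.5 Statistical Accuracy

For quantile regression we use the following conditions.

**C3)** The observations are i.i.d. Both $\|\beta_0\|$ and the sub-Gaussian norm of $x$ are bounded, and the eigenvalues of $\mathbb Exx^\top$ are bounded away from zero.

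**C4)** $\mathbb P(\varepsilon\le0\mid x)=\tau$. The conditional density is bounded by $\bar f$, is uniformly Lipschitz, and is at least $\underline f>0$ at zero.

**C5)** $K$ is a continuous symmetric density, nonincreasing on $[0,\infty)$, with finite variance. Moreover, $h\to0$ and $nh/(p\log^2n)\to\infty$.

**Proposition 1.** *Under C3)–C5), there are constants $L,\mu,C$, independent of $n,p,m$ and $W$, for which the following holds with probability tending to one. The loss $\hat Q_{\tau,h}$ satisfies C2), and*

$$\|\beta^{(t)}-\beta_0\|\le C\Big(\sqrt{\frac{p+\log n}n}+h^2\Big)$$

*in each of these cases:*

- *$k=1$, $\eta=1/(mL)$ and $t\ge Ct_{\rm hit}\log n$;*
- *$k\ge2t_{\rm lip}$, $\eta=1/(2L)$ and $t\ge C\log n$.*

## 3. Illustration on Common Networks

Table 1 lists exact orders, derived in Appendix A.7. Tori carry the lazy simple random walk. The other networks carry the average of the identity and the Metropolis matrix.

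**Table 1.** Communication rounds per digit, divided by $\chi$.

| Network | Spectral bound $m\,t_{\rm rel}$, $k=1$ | True order, $k=1$ | Best $k$, quadratics | Best $k$, all losses |
|---|---|---|---|---|
| Line, circle | $m^3$ | $m^2$ | $m^2$ | $m^2$ |
| Star | $m^2$ | $m^2$ | $m\log m$ | $m\log m$ |
| Torus, $d=2$ | $m^2$ | $m\log m$ | $m$ | $m\log\log m$ |
| Torus, $d\ge3$ | $m^{1+2/d}$ | $m$ | $m^{2/d}$ | $m^{2/d}\log m$ |
| Bounded-degree expander | $m$ | $m$ | $\log m$ | $\log m$ |

On a line or circle, extra mixing saves at most a constant factor. On a star or expander, it saves a factor $m/\log m$, provided the step size is enlarged with $k$.

Xiao et al. report that the circle is fastest, followed by the line and then the star. With unmodified Metropolis weights, the hitting times of these networks are

$$\frac{m^2-1}4,\qquad\frac{(m-1)(2m-1)}2,\qquad m^2-m-1.$$

These are in the reported order for every $m\ge4$. The relaxation times are not: at $m=15$ they are about $17$, $69$ and $15$.

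## 4. Conclusion

The hitting time sets the speed of `DSG-cqr` with one mixing round. Centralized speed is reached at the uniform mixing time for quadratics and at the Lipschitz mixing time for general losses.

Two questions remain. For an arbitrary network we prove only $\chi t_{\rm unif}\lesssim\mathcal C\lesssim\chi t_{\rm lip}$. These bounds differ by a factor $O(\log m)$ at most, and the upper one is attained throughout Table 1. Also, our non-quadratic lower bounds use general smooth strongly convex functions in high dimension. We do not know whether `conquer` losses attain them.

## Appendix: Proofs

### A.1 Preliminary facts

Let $\lambda_r$ and $v_r$, for $2\le r\le m$, be the eigenvalues and orthonormal eigenvectors of $W$ orthogonal to $\mathbf 1$. Then

$$t_{\rm hit}=\max_j\,m\sum_r\frac{v_r(j)^2}{1-\lambda_r},\qquad Z_{jj}=m\sum_r\frac{\lambda_r^k\,v_r(j)^2}{1-\lambda_r^k}.$$

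Averaging over $j$, and using $k(1-\lambda)\lambda^k\le1-\lambda^k$, gives

$$\sum_r\frac1{1-\lambda_r}\le t_{\rm hit},\qquad\frac1{1-\alpha^k}\le1+\zeta_k,\qquad\zeta_k\le\frac{t_{\rm hit}}k.\tag{2}$$

For vectors $u_1,\dots,u_m$, let $\bar u$ be their mean and $\tilde u_r=\sum_jv_r(j)u_j$. Put

$$\mathcal E_W(u)=\frac1{2m}\sum_{j,l}W_{jl}\|u_j-u_l\|^2=\frac1m\sum_r(1-\lambda_r)\|\tilde u_r\|^2.$$

Applying Cauchy–Schwarz to $u_b-\bar u=\sum_rv_r(b)\tilde u_r$ yields

$$\|u_b-\bar u\|^2\le t_{\rm hit}(W)\,\mathcal E_W(u)\quad\text{for every }b.\tag{3}$$

The same holds with any power of $W$ in place of $W$. We will apply (3) to block $b$ at machine $b$ and then sum over $b$. This costs no factor of $m$, because $\mathcal E_W$ is additive over blocks.

Let $G^{(t)}=\sum_jE_j\nabla F(\theta_j^{(t)})$. Unrolling (1) gives

$$\beta^{(t+1)}=\beta^{(t)}-\eta G^{(t)},\qquad\theta_j^{(t)}-\beta^{(t)}=-\eta\sum_{s=1}^t\sum_bm(P^s-J)_{jb}E_bG^{(t-s)}.\tag{4}$$

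If $\Delta_t\le\Delta_0$, smoothness, polarization and C2) give

$$\Delta_{t+1}\le(1-\eta\mu)\Delta_t-\frac\eta2(1-\eta L)\|G^{(t)}\|^2+\frac\eta2\|G^{(t)}-\nabla F(\beta^{(t)})\|^2.\tag{5}$$

Finally, let $F$ be quadratic with Hessian $H\succ0$. In the coordinates $H^{1/2}(\theta_j-\hat\beta)$, recursion (1) is multiplication by $\mathcal P(I-m\eta\mathcal B)$, where $\mathcal P=P\otimes I$ and $\mathcal B=\operatorname{diag}(H^{1/2}E_jH^{1/2})$. This matrix has the same eigenvalues as the symmetric matrix

$$S=\mathcal P^{1/2}(I-m\eta\mathcal B)\mathcal P^{1/2}=\mathcal P-\eta UU^\top,\qquad U=\sqrt m\sum_j(P^{1/2}e_j)\otimes(H^{1/2}E_j).$$

Let $\iota=m^{-1/2}\mathbf 1\otimes I$, so that $\mathcal P^{1/2}\iota=\iota$. Direct multiplication gives

$$\begin{gathered}\iota^\top U=H^{1/2},\qquad U^\top(B\otimes I)U=H\circ(mP^{1/2}BP^{1/2}),\\ H^{1/2}(\hat\beta-\beta^{(t)})=\iota^\top S^t\iota\,H^{1/2}\hat\beta.\end{gathered}\tag{6}$$

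### A.2 Proof of Theorem 1

(i) Write $\theta_j,\theta_j^+$ for consecutive iterates and $g_j,g_j^+$ for the gradients there. Convexity and smoothness imply

$$F(\theta_j^+)\le F(\theta_l)+\langle g_j^+,\theta_j^+-\theta_l\rangle-\frac1{2L}\|g_j^+-g_l\|^2.$$

Put $u_l=(I-E_l)g_l$ and $w_j=\sum_lP_{jl}u_l$. Average the inequality with weights $P_{jl}$, and use $\theta_j^+-\sum_lP_{jl}\theta_l=-L^{-1}\sum_lP_{jl}E_lg_l$. The terms involving $g_j^+$ add up to $\langle g_j^+,w_j\rangle/L-\|g_j^+\|^2/(2L)$, which is at most $\|w_j\|^2/(2L)$. Hence

$$F(\theta_j^+)\le\sum_lP_{jl}F(\theta_l)-\frac1{2L}\Big(\sum_lP_{jl}\|g_l\|^2-\|w_j\|^2\Big).\tag{7}$$

The bracket is nonnegative by Jensen's inequality. So every $\theta_j^{(t)}$ stays in $\{F\le F(0)\}$.

Let $t_2=t_{\rm hit}(P^2)\ge1$. Since $E_bu_b=0$, inequality (3) bounds $\|E_b\bar u\|^2$ by $t_2\mathcal E_{P^2}(E_bu)$. It gives the same bound for the variance $m^{-1}\sum_l\|E_b(u_l-\bar u)\|^2$. Summing over $b$, we get $m^{-1}\sum_l\|u_l\|^2\le2t_2\mathcal E_{P^2}(u)$. Therefore

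$$\frac1m\sum_j\|w_j\|^2=\frac1m\sum_l\|u_l\|^2-\mathcal E_{P^2}(u)\le\Big(1-\frac1{2t_2}\Big)\frac1m\sum_l\|g_l\|^2.$$

Let $\Phi_t=m^{-1}\sum_jF(\theta_j^{(t)})-F(\hat\beta)$. Averaging (7) over $j$ and using C2) gives $\Phi_{t+1}\le\{1-1/(2\chi t_2)\}\Phi_t$. Finally, $\Delta_t\le\Phi_t$ by convexity, and $\Phi_0=\Delta_0$.

(ii) Let $F$ be quadratic. We may assume $\mathcal T(F,\eta,k)<\infty$, so that $\sum_t\|G^{(t)}\|<\infty$. Summing (4) over $t$ gives

$$-\eta\sum_tG^{(t)}=\hat\beta,\qquad\sum_t(\theta_j^{(t)}-\beta^{(t)})=\sum_bZ_{jb}E_b\hat\beta.$$

Since $G^{(t)}=\sum_jE_jH(\theta_j^{(t)}-\hat\beta)$, it follows that

$$H\sum_t(\hat\beta-\beta^{(t)})=(I/\eta+H\circ Z)\hat\beta.$$

Take the inner product with $\hat\beta$ and apply Cauchy–Schwarz in the $H$-norm. This gives

$$\mathcal T(F,\eta,k)\ge\frac{\hat\beta^\top(I/\eta+H\circ Z)\hat\beta}{\hat\beta^\top H\hat\beta}.$$

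Now use scalar blocks and choose $b$ with $Z_{bb}=\zeta_k$. Put $\sigma=(e_b+\mathbf 1/m)/2$, $\hat\beta_j=\sqrt{\sigma_j}$ and $H=LI-(L-\mu)\hat\beta\hat\beta^\top$. Then $\|\hat\beta\|=1$ and $\hat\beta^\top H\hat\beta=\mu$. Because $Z\mathbf 1=0$,

$$\hat\beta^\top(H\circ Z)\hat\beta=L\sum_j\sigma_jZ_{jj}-(L-\mu)\sigma^\top Z\sigma=\frac{L+\mu}4\zeta_k+\frac L{2m}\operatorname{tr}Z\ge\frac L4\zeta_k.$$

This proves the first claim.

For the second, take $H=LI$, so that $\iota^\top S\iota=(1-\eta L)I$. For a unit vector $a$, Jensen's inequality for the spectral measure of $S$ gives $a^\top\iota^\top S^{2t}\iota a\ge(1-\eta L)^{2t}\ge1$. By (6), $\Delta_{2t}\ge\Delta_0$ for all $t$.

(iii) The upper bound follows from (i) and $t_{\rm hit}(W^2)\le t_{\rm hit}$. Part (ii) gives, for every $k$,

$$\mathcal T_{\rm quad}(k)\ge\chi(1+\zeta_k)/4.\tag{8}$$

Since $1+\zeta_1\ge m\omega$, we have $t_{\rm hit}=\zeta_1+m-1\le2(1+\zeta_1)/\omega$. ∎

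### A.3 Proof of Theorem 2

(i) The Jacobian is the iteration matrix of the quadratic with Hessian $H$, so its eigenvalues are those of $S$. The matrix $I-S=I-\mathcal P+\eta UU^\top$ is positive definite, because $U^\top\iota$ is invertible. Also, $I+S\succ0$ if and only if $\eta\|U^\top(I+\mathcal P)^{-1}U\|<1$. By (6), this is the stated condition.

We compute the two diagonal blocks of $(I-S)^{-1}$ with respect to the range of $\iota$ and its orthogonal complement. Suppose $(I-S)\xi=\iota H^{1/2}v$. Multiplying by $\iota^\top$ gives $\eta U^\top\xi=v$. The component of $\xi$ orthogonal to the range of $\iota$ is then $-(I-\mathcal P)^+Uv$. Since $Z=mP(I-P)^+$,

$$\xi^\top(I-S)\xi=v^\top(H\circ Z)v+\|v\|^2/\eta.$$

So the first block has norm $T_H$.

If instead $(I-S)\xi=w$ with $\iota^\top w=0$, then $U^\top\xi=0$ and $w^\top\xi=w^\top(I-\mathcal P)^+w$. So the second block has norm $1/(1-\alpha^k)$.

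The norm of a positive definite matrix lies between the maximum and the sum of the norms of its two diagonal blocks. This gives the first two inequalities. The last follows from (2) and $T_H\ge\zeta_k$.

(ii) The lower bound is (8). If $B\succeq0$, the block Schur product theorem gives $0\preceq H\circ B\preceq(LI)\circ B\preceq L\max_jB_{jj}\,I$. Choose $\eta=1/\{2L(1+\zeta_k)\}$. Since $mP_{jj}\le1+\zeta_k$, we have $\eta\|U\|^2\le1/2$, and so $S\succeq-I/2$. By (i) and (2),

$$\frac1{1-\varrho}\le\frac1{\eta\mu}+\chi\zeta_k+1+\zeta_k\le4\chi(1+\zeta_k).$$

Now (6) gives $\mathcal T(F,\eta,k)\le1/(1-\|S\|)\le4\chi(1+\zeta_k)$. ∎

### A.4 Proof of Theorem 3

Suppress $t$ and put $g_j=\nabla F(\theta_j)$. Applying (3) block by block gives

$$\|G-\bar g\|^2=\sum_b\|E_b(g_b-\bar g)\|^2\le t_{\rm hit}\mathcal E_W(g)\le L^2t_{\rm hit}\mathcal E_W(\theta).$$

Also by (3), $\|\bar g-\nabla F(\beta)\|^2\le L^2\max_j\|\theta_j-\beta\|^2\le L^2t_{\rm hit}\mathcal E_W(\theta)$. Thus

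$$\|G-\nabla F(\beta)\|^2\le4L^2t_{\rm hit}\mathcal E_W(\theta).\tag{9}$$

With $a_r=\lambda_r^k$, recursion (1) reads $\tilde\theta_r^+=a_r\{\tilde\theta_r-m\eta\sum_jv_r(j)E_jG\}$. Convexity of the squared norm and orthogonality of the blocks give

$$\|\tilde\theta_r^+\|^2\le a_r\|\tilde\theta_r\|^2+\frac{a_r^2m^2\eta^2}{1-a_r}\sum_jv_r(j)^2\|E_jG\|^2.$$

Put $V=m^{-1}\sum_r\frac{1-\lambda_r}{1-a_r}\|\tilde\theta_r\|^2$. Since $(1-\lambda_r)a_r/(1-a_r)\le1/k$,

$$V^+\le V-\mathcal E_W(\theta)+\eta^2\frac{\zeta_k}k\|G\|^2,\qquad\mathcal E_W(\theta)\ge(1-\alpha^k)V.$$

Let $c=4\eta L^2t_{\rm hit}$ and $\Psi=\Delta+cV$. If $\Psi\le\Delta_0$, then (5) and (9) give

$$\Psi^+\le(1-\eta\mu)\Delta+\Big(1-\frac{1-\alpha^k}2\Big)cV-\frac\eta2\big(1-\eta L-8\eta^2L^2M_k^2\big)\|G\|^2.$$

The last bracket is nonnegative when $\eta L\le1/(1+3M_k)$. By (2), $\eta\mu\le1/(1+\zeta_k)\le1-\alpha^k$. Hence $\Psi^+\le(1-\eta\mu/2)\Psi$. Induction from $\Psi_0=\Delta_0$ completes the proof. ∎

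### A.5 A criterion for non-convergence

We use the following interpolation result. It is Theorem 4 of Taylor et al. (2017), applied to $\varphi+L'\|\cdot\|^2/2$. Suppose finitely many pairs $(\theta,g)$ are given, and any two of them satisfy

$$2L'|\langle g+g',\theta-\theta'\rangle|+\|g-g'\|^2\le L'^2\|\theta-\theta'\|^2.\tag{10}$$

Then some function $\varphi$ with $L'$-Lipschitz gradient has $\varphi(\theta)=0$ and $\nabla\varphi(\theta)=g$ for every pair.

**Lemma 1.** *Let $g_1,\dots,g_m$ lie in a Euclidean space divided into $m$ blocks. Suppose $G=\sum_jE_jg_j\ne0$, and put $\delta_j=m\eta\sum_bP_{jb}E_bG$. If*

$$\|g_j-g_l\|\le\frac L{20}\|\delta_j-\delta_l\|\ \text{ for all }j,l,\qquad\max_j\|g_j\|\le\frac L{20}\min_j\|\delta_j\|,\tag{11}$$

*then $\sup_F\mathcal T(F,\eta,k)=\infty$. In particular, if such vectors exist whenever $\eta L\ge1/A$, then $\mathcal T(k)\ge A\chi$.*

*Proof.* Fix $T$ and take $T+1$ orthogonal copies of the space, called layers $0,\dots,T$. Machine $j$ owns block $j$ of every layer. Write $g^{[t]}$ for $g$ placed in layer $t$. We construct

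$$F(\theta)=\frac{L+\mu}4\|\theta\|^2+\langle G^{[0]},\theta\rangle+\varphi(\theta),$$

where $\nabla\varphi$ is $L'$-Lipschitz with $L'=(L-\mu)/2\ge L/4$. Any such $F$ belongs to the class.

Generate points by (1), using the prescribed values $\nabla\varphi(0)=0$ and $\nabla\varphi(\theta_j^{(t)})=g_j^{[t]}$ for $1\le t\le T$. By induction, for $t\ge1$ the point $\theta_j^{(t)}$ equals $-\delta_j$ in layer $t-1$ and vanishes in all later layers.

We check (10). For two points with the same time index, the inner product vanishes and the first condition in (11) suffices. Two points with different time indices are at distance at least $\min_j\|\delta_j\|$. Both prescribed gradients then have norm at most $L'\|\theta-\theta'\|/5$, and (10) follows from $4/5+4/25<1$. So $\varphi$ exists, and the generated points are the actual iterates for $F$.

For $t\le T$, layer $t$ of $\beta^{(t+1)}-\beta^{(t)}$ is $-\eta G$. Also $\Delta_0\le\|G\|^2/(2\mu)$ and $\Delta_t\ge\mu\|\beta^{(t)}-\hat\beta\|^2/2$. By the triangle inequality, $\mathcal T(F,\eta,k)\ge\eta\mu T/2$, and $T$ is arbitrary.

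The final claim follows because Theorem 1(ii) gives the lower bound $1/(\eta\mu)$ for the remaining step sizes. ∎

### A.6 Proof of Theorem 5

(i) Let $k\ge t_{\rm unif}$. The matrix $m(P-J)$ is positive semidefinite with diagonal entries at most $1/2$. Hence

$$|mP_{jl}-1|\le\tfrac12,\qquad\alpha^k\le\operatorname{tr}(P-J)\le\tfrac12,\qquad\zeta_k\le\sum_{s\ge1}2^{-s}=1.\tag{12}$$

If $k<t_{\rm unif}$, some $b$ has $m(W^s)_{bb}-1>1/2$ for all $1\le s<t_{\rm unif}$, because return probabilities are nonincreasing. Thus $1+\zeta_k\ge t_{\rm unif}/(2k)$, and this bound is trivial for larger $k$. By Theorem 2(ii), $\mathcal T_{\rm quad}(k)\ge\chi t_{\rm unif}/(8k)$ for every $k$, while $\mathcal T_{\rm quad}(k)\le8\chi$ for $k\ge t_{\rm unif}$. This proves (i).

(iii) Multiplication by $W^s$ contracts all distances between the points $q_j$ by a factor $\alpha^s$. Also, $u_j=\|q_j\|e_b$ is feasible in the definition of $\Gamma_k$. Therefore

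$$\Gamma_{k+s}\le\alpha^s\Gamma_k,\qquad\Gamma_k^2\ge\max_b\|q_b\|^2=\max_bm(W^{2k})_{bb}-1\ge\alpha^{2k}.\tag{13}$$

In particular, $t_{\rm unif}\le2t_{\rm lip}$.

For feasible $u$, inequality (3) gives $\sum_j\{u_j(j)-\bar u(j)\}^2\le t_{\rm hit}\mathcal E_W(q)$ and $\|\bar u\|^2\le\max_j\|q_j\|^2\le t_{\rm hit}\mathcal E_W(q)$. By (2) and $(1-\lambda)\lambda^k\le1/k$,

$$\mathcal E_W(q)=\sum_r(1-\lambda_r)\lambda_r^{2k}\le t_{\rm hit}/k^2.$$

So $\Gamma_{k+s}\le2\alpha^st_{\rm hit}/k$. This is at most $1/2$ for $k=\lceil t_{\rm rel}\rceil$ and $s=\lceil t_{\rm rel}\log(4t_{\rm hit}/t_{\rm rel})\rceil$.

(ii) *Upper bound.* Let $\ell=t_{\rm lip}$ and $k\ge2\ell$, and form the points $q_j$ from $W^\ell$. For $s\ge1$, we have $m(P^s-J)_{jb}=\langle q_j,W^{ks-2\ell}q_b\rangle$. By (13), $\|W^{ks-2\ell}q_b\|\le2^{-s}$.

Put $\theta_0^{(t)}=\beta^{(t)}$ and $V_t=\sum_{s=1}^t2^{-s}\|G^{(t-s)}\|^2$. By (4) and Cauchy–Schwarz,

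$$\|\theta_j^{(t)}-\theta_l^{(t)}\|\le\eta\sqrt{V_t}\,\|q_j-q_l\|,\qquad0\le j,l\le m.$$

Define $u_j(b)=\|E_b\{\nabla F(\theta_j^{(t)})-\nabla F(\beta^{(t)})\}\|$. Then $u_0=0$ and $\|u_j-u_l\|\le L\eta\sqrt{V_t}\|q_j-q_l\|$. With $\eta=1/(2L)$, it follows that

$$\|G^{(t)}-\nabla F(\beta^{(t)})\|^2=\sum_ju_j(j)^2\le L^2\eta^2\Gamma_\ell^2V_t\le V_t/16.$$

Since $V_{t+1}=(V_t+\|G^{(t)}\|^2)/2$, inequality (5) gives inductively

$$\Delta_{t+1}+\frac\eta2V_{t+1}\le(1-\eta\mu)\Delta_t+\frac9{16}\cdot\frac\eta2V_t\le\Big(1-\frac1{2\chi}\Big)\Big(\Delta_t+\frac\eta2V_t\Big).$$

As $V_0=0$, the stated rate follows, and $\mathcal T(k)\le4\chi$.

*Lower bound.* For $k\ge t_{\rm lip}$, the claim follows from (8). Let $t_{\rm unif}\le k<t_{\rm lip}$, form the points $q_j$ from $W^k$, and let $u$ attain $\Gamma_k$. Work in $\mathbb R^m\times\mathbb R^m$, where block $b$ consists of the two $b$-th coordinates. With $\epsilon=\eta L/20$, put

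$$g_j=(m^{-1/2}\mathbf 1,\ \epsilon u_j),\qquad\text{so that}\qquad\delta_j=\eta\Big(\sqrt m\,Pe_j,\ \epsilon\big(mP_{jb}u_b(b)\big)_{b\le m}\Big).$$

The first condition in (11) holds because $\|\delta_j-\delta_l\|\ge\eta\|q_j-q_l\|$. Using (12), $\|q_j\|^2\le1/2$ and $m\|Pe_j\|^2\ge1$, we get

$$\|g_j\|^2\le1+\epsilon^2/2,\qquad(L/20)^2\|\delta_j\|^2\ge\epsilon^2+\epsilon^4\Gamma_k^2/4.$$

So the second condition holds when $\epsilon^2\Gamma_k\ge2$. Lemma 1 gives $\mathcal T(k)\ge\chi(\Gamma_k/800)^{1/2}$.

Take $s=\lceil t_{\rm lip}/k\rceil-1\ge1$. By (12) and (13), $1/2<\Gamma_{sk}\le2^{1-s}\Gamma_k$. Hence $\Gamma_k\ge2^{t_{\rm lip}/k-3}$, which proves the lower bound.

*Consequences.* The upper bound gives $k^\star\le2t_{\rm lip}$, and the proof of (i) gives $t_{\rm unif}\le64k^\star$. The lower bound at $k=64k^\star$ then gives $t_{\rm lip}\lesssim k^\star$. The statement on communication follows from $k2^{t_{\rm lip}/(2k)}\gtrsim t_{\rm lip}$ and the choice $k=2t_{\rm lip}$. ∎

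### A.7 Proof of Theorem 4 and Table 1

Constants here may depend on $d\ge2$. The torus has eigenvalues

$$\lambda_\xi=1-\frac1d\sum_{i=1}^d\sin^2\frac{\pi\xi_i}N,\qquad\xi\in\mathbb Z^d\cap(-N/2,N/2]^d,$$

so $1-\lambda_\xi\asymp\|\xi\|^2/N^2$. By symmetry, $t_{\rm hit}=\sum_{\xi\ne0}(1-\lambda_\xi)^{-1}$ and $\zeta_k=\sum_{\xi\ne0}\lambda_\xi^k/(1-\lambda_\xi^k)$. Thus $t_{\rm rel}\asymp t_{\rm unif}\asymp N^2$ and $t_{\rm hit}\asymp N^2\Lambda$, where $\Lambda=\log N$ for $d=2$ and $\Lambda=N^{d-2}$ for $d\ge3$. Moreover,

$$m^2\|P(e_j-e_l)\|^2=2m\sum_\xi\lambda_\xi^{2k}\Big\{1-\cos\frac{2\pi\xi^\top(j-l)}N\Big\}.\tag{14}$$

*Theorem 4.* Put $R=N/\sqrt k\ge1$ and $R'=\max(1,\lfloor R/4\rfloor)$. We have $\lambda_\xi^k\le\exp(-c\|\xi\|^2/R^2)$ everywhere, and $\lambda_\xi^k\ge c$ on the box $\|\xi\|_\infty\le R'$. For $d\ge3$, summation gives $1+\zeta_k\asymp R^d=mk^{-d/2}$. Theorems 2 and 3 now yield the quadratic rate and the general upper bound.

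For the lower bound, restrict (14) to the box. The average of the cosine over the box is a product of $d$ normalized Dirichlet kernels. With $a=2R'+1$, these satisfy

$$\Big|\frac{\sin a\phi}{a\sin\phi}\Big|\le1-c\min(1,a^2\phi^2),\qquad0<\phi\le\pi/2.$$

When $j\ne l$, at least one factor has $\phi\ge\pi/N$. So (14) is at least $cmR^{d+2}/N^2=cm^2k^{-(d+2)/2}$.

Apply Lemma 1 with scalar blocks and $g_j=e_j$. Then $\delta_j=m\eta Pe_j$, and $\|\delta_j\|\ge\|\delta_j-\delta_l\|/2$ by symmetry. Condition (11) holds once $\eta L\ge Ck^{(d+2)/4}/m$. This proves Theorem 4.

*The last column for tori.* The upper bound $\mathcal C\lesssim\chi N^2\log(e\Lambda)$ follows from Theorem 5. For the lower bound we may take $N$ large. We first show that, for every $k$,

$$\mathcal T(k)\gtrsim\chi\,\alpha^k\sqrt\Lambda.\tag{15}$$

We use scalar blocks and vectors with $g_j(j)=1$, so that $\delta_j=m\eta Pe_j$. Keeping only the lowest nonzero frequencies in (14) gives

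$$\|\delta_j-\delta_l\|\ge c\eta\alpha^k\frac{\sqrt m}N\operatorname{dist}(j,l).$$

Also $\|\delta_j\|\ge\eta\sqrt m$. For $d\ge3$, take $g_j=e_j$. For $d=2$, take

$$g_j(b)=\Big(1-\frac{\log(1+\operatorname{dist}(j,b))}{\log(N/2)}\Big)_+.$$

There are $O(r)$ machines at distance $r\ge1$ from $j$. Hence $\|g_j\|\lesssim N/\log N$, and $\|g_j-g_l\|^2\lesssim1/\log N$ for adjacent $j,l$. The triangle inequality handles the other pairs. In both cases, (11) holds once $\eta L\ge C\alpha^{-k}\Lambda^{-1/2}$, which proves (15).

Now fix a small $c_0>0$ and consider three ranges of $k$.

- If $k\ge c_0N^2\log\Lambda$, then $k\mathcal T(k)\ge k\chi/4$ by (8).
- If $N^2\Lambda^{-1/8}\le k<c_0N^2\log\Lambda$, then $\alpha^k\ge\Lambda^{-1/8}$, and (15) gives $k\mathcal T(k)\gtrsim\chi N^2\Lambda^{1/4}$.
- If $k<N^2\Lambda^{-1/8}$, then $k\zeta_k\gtrsim N^2\sum_{0<\|\xi\|_\infty\le R'}\|\xi\|^{-2}\gtrsim N^2\log\Lambda$, and (8) applies.

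Thus $\mathcal C\gtrsim\chi N^2\log\Lambda$.

*The remaining entries.* These follow from Theorems 1(iii) and 5 and the following values.

- The line and circle have $t_{\rm rel}\asymp t_{\rm hit}\asymp m^2$, and $t_{\rm unif}\ge t_{\rm rel}/2$ by (12).
- The star has $t_{\rm rel}\asymp m$ and $t_{\rm hit}\asymp m^2$. The probability of staying at a leaf gives $t_{\rm unif}\gtrsim m\log m$.
- An expander has $t_{\rm rel}\asymp1$ and $t_{\rm hit}\asymp m$. Laziness gives $t_{\rm unif}\gtrsim\log m$. ∎

### A.8 Proof of Proposition 1

Let $\mathbb P_n$ be the empirical measure. For a unit vector $v$,

$$v^\top\nabla^2F(\theta)v=\mathbb P_n\{K_h(y-x^\top\theta)(x^\top v)^2\}.$$

The sets $\{K_h(y-x^\top\theta)>s,\ (x^\top v)^2>r\}$ are Boolean combinations of four halfspaces, so they have VC dimension $O(p)$. By the relative deviation inequality (Boucheron, Bousquet and Lugosi, 2005, Theorem 5.1), with probability tending to one every such set $A$ satisfies

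$$\tfrac12\mathbb P(A)-\frac{Cp\log n}n\le\mathbb P_n(A)\le2\mathbb P(A)+\frac{Cp\log n}n.$$

Put $B=C_0\log n$ and $\psi=K_h(y-x^\top\theta)\min\{(x^\top v)^2,B\}$. Integrating over $0<s\le K(0)/h$ and $0<r\le B$ gives, uniformly in $\theta$ and $v$,

$$\tfrac12\mathbb E\psi-o(1)\le\mathbb P_n\psi\le2\mathbb E\psi+o(1).$$

For a set $I$ of rows, the sub-Gaussian operator norm bound is $\mathbb P\{\|X_I\|^2>C(p+|I|+u)\}\le2e^{-u}$. Take $u=3|I|\log n$ and a union bound over nonempty $I$. For large $C_0$, with probability tending to one,

$$\sum_i\{(x_i^\top v)^2-B\}_+=\max_I\{\|X_Iv\|^2-B|I|\}\le Cp\quad\text{for all unit }v.$$

Truncation therefore changes the quadratic form by $O(p/(nh))=o(1)$. Since $\mathbb E\psi\le\bar f\|\mathbb Exx^\top\|$, we obtain a global smoothness constant $L$.

By C4) and C5), $\mathbb E\{K_h(y-x^\top\theta)\mid x\}\ge\underline f/2$ when $h$ and $|x^\top(\theta-\beta_0)|$ are below a fixed constant. Sub-Gaussianity then gives constants $r_0,\mu_0>0$ such that $\nabla^2F\succeq\mu_0I$ on the ball $\|\theta-\beta_0\|\le r_0$.

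The gradient at $\beta_0$ is an average of i.i.d. sub-Gaussian vectors whose mean has norm $O(h^2)$. Its norm is therefore $O(\sqrt{(p+\log n)/n}+h^2)$ with probability tending to one. Convexity and local strong convexity give the same bound for $\|\hat\beta-\beta_0\|$.

Inside the ball, the gradient inequality in C2) holds with $\mu_0$. Outside it, convexity gives $\|\nabla F\|\ge\mu_0r_0/2$, while $\Delta_0\le L\|\hat\beta\|^2/2=O(1)$. So C2) holds with a constant $\mu$.

In the two stated cases, Theorems 1(i) and 5(ii) give $\Delta_t\le1/n$. Convexity and local strong convexity then yield $\|\beta^{(t)}-\hat\beta\|\lesssim n^{-1/2}$. ∎

## References

Aldous, D., Fill, J.A., 2002. *Reversible Markov Chains and Random Walks on Graphs*. Unfinished monograph.

Boucheron, S., Bousquet, O., Lugosi, G., 2005. Theory of classification: a survey of some recent advances. *ESAIM: Probability and Statistics* 9, 323–375.

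Chen, Z., Zhang, W., 2026. Scalable estimation and inference for feature-distributed high-dimensional data. arXiv:2612.12417.

Even, M., 2023. Stochastic gradient descent under Markovian sampling schemes. *International Conference on Machine Learning*.

Fernandes, M., Guerre, E., Horta, E., 2021. Smoothing quantile regressions. *Journal of Business & Economic Statistics* 39, 338–357.

He, L., Bian, A., Jaggi, M., 2018. CoLa: decentralized linear learning. *Advances in Neural Information Processing Systems* 31. arXiv:1808.04883.

He, X., Pan, X., Tan, K.M., Zhou, W.-X., 2023. Smoothed quantile regression with large-scale inference. *Journal of Econometrics* 232, 367–388.

Hermon, J., 2019. Some inequalities for reversible Markov chains and branching random walks via spectral optimization. arXiv preprint.

Lessard, L., Recht, B., Packard, A., 2016. Analysis and design of optimization algorithms via integral quadratic constraints. *SIAM Journal on Optimization* 26, 57–95.

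Taylor, A.B., Hendrickx, J.M., Glineur, F., 2017. Smooth strongly convex interpolation and exact worst-case performance of first-order methods. *Mathematical Programming* 161, 307–345.

Vogels, T., Hendrikx, H., Jaggi, M., 2022. Beyond spectral gap: the role of the topology in decentralized learning. arXiv:2206.03093.

Xiao, P., Liu, X., Pan, G., Long, W., 2025. Decentralized quantile regression for feature-distributed massive datasets with privacy guarantees. arXiv:2504.16535.

Ying, B., Yuan, K., Sayed, A.H., 2019. Supervised learning under distributed features. *IEEE Transactions on Signal Processing* 67, 977–992.
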